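# NECESSARY AND SUFFICIENT CONDITIONS OF EXTREMUM FOR POWER SERIES IN ANY NUMBER OF VARIABLES: A TEST POLYNOMIAL IN THE MILNOR AND LÊ NUMBERS

Claude

*Autonomous unpublished manuscript*

We show that one can decide whether a degenerate stationary point of a convergent power series in $n$ variables is a local minimum by a number of arithmetic operations polynomial in $n$ and in the Milnor number of the point. If the point is not isolated, the Milnor number is replaced by the sum $\lambda$ of the Lê numbers, which is always finite. In that case an upper bound for $\lambda$ has to be supplied in order to confirm a minimum, and some such information is unavoidable. No condition is imposed on the Hessian or on the Newton polyhedron. The algorithm uses the series only by substituting polynomial curves into it. We also show that if there is no minimum, then this is exhibited by a polynomial curve of degree at most $\lambda$.

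## 1. INTRODUCTION

Let $p(x)$, $x\in\mathbb R^n$, be a polynomial or a convergent power series with $p(0)=0$, $\nabla p(0)=0$. Is $0$ a point of local minimum? For a nonsingular Hessian, the Sylvester criterion gives the answer in $O(n^3)$ operations. For a singular Hessian and $n=2$, Nefedov [1] gives tests based on the Newton polygon, which settle the question for a sum of two quasi-homogeneous forms. When the tests are inconclusive, he substitutes polynomial curves with undetermined coefficients. No bound on their degree is given, so this search cannot confirm a minimum. He also explains why his reduction to polynomials in one variable fails for three variables.

The problem behind [1] is to find one condition that is necessary, sufficient and inexpensive to check. Its cost can hardly be polynomial in $n$ alone, since the question is co-NP-hard for quartics [2]. One can ask, however, that the cost be polynomial in $n$ and in the amount of degeneracy of the point. The standard measure of degeneracy is the Milnor number $\mu$, the multiplicity of $0$ as a solution of $\nabla p=0$. The Sylvester criterion is the case $\mu=1$. Our main result, Theorem 2, gives a test with $(n+\mu)^{O(1)}$ operations and extends it to all non-isolated stationary points.

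Let us compare this with earlier work. Tests for two variables go back to Scheeffer and Stolz (see [3], and also [4]). In more variables there are tests for a Hessian of nullity one [5], a sufficient condition of fourth order [6], and a polynomial-time test for cubics [7]. For polynomials of degree $d$, quantifier elimination takes $d^{O(n)}$ operations [8]. The methods of [9], [10] use global algebraic curves, and the estimates of [11] depend on global degrees of polar varieties. The local algebra of an isolated point can be computed at a cost polynomial in its dimension [12]. However, the usual route to the minimum question (splitting off the nondegenerate variables, truncating, and eliminating quantifiers) gives a bound of order $\mu^{O(\log\mu)}$, and does not apply when $\mu=\infty$. We know of no earlier general test whose cost is polynomial in $n$ and a local invariant.

Several ideas are borrowed. Testing a function on the curve where all its partial derivatives but one vanish is due to Stolz. Our criterion, Theorem 1, is a local analytic counterpart of the global use of such curves in [13]. Assertion 1 and the formulas for isolated points in Assertion 3 are due to Teissier [14], and we include short proofs. The scheme of alternately lifting and intersecting comes from the geometric resolution of polynomial systems [15].

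The new step is to carry out this scheme on germs, using only short initial segments of series and never meeting solutions away from the origin. The estimate in Assertion 2 makes this possible. Sections 3 and 4 establish the criterion, Section 5 gives the algorithm, and Section 6 treats polynomials.

## 2. PROBLEM STATEMENT. POLAR ARCS AND THE NUMBER $\lambda$

Throughout, $p\not\equiv0$ is a real convergent power series with $p(0)=0$, $\nabla p(0)=0$. The origin is a *point of local minimum* if $p\ge0$ near it. It is called *isolated* if it is isolated among the complex solutions of $\nabla p=0$, that is, if
$$\mu=\dim\mathbb C[[x]]/(\partial_1p,\dots,\partial_np)<\infty .$$

The coefficients of $p$ generate a countable field $k_0$. Call a real $n\times n$ matrix $T$ *generic* if its entries are algebraically independent over $k_0$. Almost every matrix is generic. Fix such a matrix and put
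$$f(x)=p(Tx),\qquad L_j=\{x_{j+1}=\dots=x_n=0\}.$$

For a formal Puiseux series in $t$ with complex coefficients, $\operatorname{ord}$ denotes the least exponent, and the corresponding term is the *leading* term. The order of a vector or a matrix is the least order of its entries. Congruence modulo $t^N$ means that the difference has order at least $N$. An *arc* is a vector of Puiseux series of positive order. It is *real* if its coefficients are real. Its *ramification index* is the least common denominator of its exponents.

For $j=1,\dots,n$, let $Z_j$ be the set of *polar arcs* of level $j$:
$$\gamma=(\gamma_1,\dots,\gamma_{j-1},t,0,\dots,0),\qquad \partial_1f(\gamma)=\dots=\partial_{j-1}f(\gamma)=0,\qquad f(\gamma)\ne0 .$$
We shall see that $Z_j$ is finite and that $\theta(\gamma)=\operatorname{ord}f(\gamma)\ge2$. By genericity, $Z_1=\{(t,0,\dots,0)\}$. Put
$$m_j=|Z_j|,\qquad \nu_j=\sum_{\gamma\in Z_j}(\theta(\gamma)-1),\qquad \lambda=1+\sum_{j=1}^n\sum_{\gamma\in Z_j}(\theta(\gamma)-2). \tag{2.1}$$
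Any two generic matrices are related by an automorphism of $\mathbb C$ over $k_0$, so these numbers do not depend on $T$.

With $m_{n+1}=0$ we have $\lambda=\sum_j(\nu_j-m_{j+1})$. The summands are Massey's generic Lê numbers [16], although our proofs use only (2.1). For an isolated point $\lambda=\mu$ (Assertion 3).

**Theorem 1.** The origin is a point of local minimum of $p$ if and only if, for each of the matrices $T$ and $-T$, the leading coefficient of $f(\gamma)$ is positive for every real arc $\gamma\in Z_1\cup\dots\cup Z_n$.

**Example 1.** (a) Let the Hessian of $f$ at $0$ be nonsingular, with leading principal minors $\Delta_j$, $\Delta_0=1$. Each $Z_j$ consists of one real arc, on which $f=\frac{\Delta_j}{2\Delta_{j-1}}t^2+\dots$. Thus $\lambda=1$, and Theorem 1 is the Sylvester criterion.

(b) For $p=(x_1^2+\dots+x_n^2)^2$, $n\ge2$, the Hessian is zero and $\mu=\infty$. Each $Z_j$ consists of one arc with $\theta=4$, so $\lambda$ is only $2n+1$.

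An *operation* is an arithmetic operation or a comparison of real numbers. The algorithm has access to $p$ only through *substitutions*. It specifies a real polynomial curve $x(t)$ with $x(0)=0$ and an integer $N$, and receives $p(x(t))$ modulo $t^N$. This counts as $N$ operations.

**Theorem 2.** There is an algorithm which, given a generic matrix $T$, has the following properties.

1) If an integer $\Lambda\ge\lambda$ is supplied, it decides in $(n+\Lambda)^{O(1)}$ operations whether $0$ is a point of local minimum of $p$.

2) If no bound is supplied, it never gives a wrong answer. It answers within $(n+\mu)^{O(1)}$ operations if the point is isolated, and within $(n+\lambda)^{O(1)}$ operations if the point is not a local minimum.

All the implied constants are absolute.

**Remark 1.** The bound in 1) cannot be dropped. An algorithm that stops on $x_1^2$ receives the same data from $x_1^2-x_2^N$ for large $N$. The series $\pm x_1^{\mu+1}$ in one variable, $\mu$ odd, show that the cost must grow at least linearly with $\mu$.

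## 3. PROPERTIES OF POLAR ARCS

We use the curve selection lemma [17]: a point in the closure of a semianalytic set is the initial point of a real analytic curve that otherwise lies in the set. We also use Puiseux's theorem and the description of finite projections of analytic sets as branched coverings [18].

Genericity will be used through one identity. Given indices $a,b$, algebraic independence provides a derivation $D=D_{ab}$ of $\mathbb C$ that vanishes on $k_0$ and satisfies $(DT)x=x_aTe_b$ identically in $x$. Here $e_b$ is a coordinate vector. Let $D$ act on the coefficients of series, and write $h^D$ for the result when $h\in\mathbb C[[x]]$. Then $D$ does not decrease orders, and for every arc $x$
$$f^D=x_a\partial_bf,\qquad D\big(h(x)\big)=h^D(x)+\langle\nabla h(x),Dx\rangle , \tag{3.1}$$
where $\langle\cdot,\cdot\rangle$ is the bilinear scalar product.

In this section $y=(x_1,\dots,x_{j-1})$ and $H=(\partial_i\partial_lf)_{i,l<j}$.

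**Assertion 1.** If an arc $x=(y,z)$ satisfies $\nabla_yf(x)=0$ and $f(x)\ne0$, then $\operatorname{ord}y\ge\operatorname{ord}z$.

**Proof.** We have $0\neq\frac d{dt}f(x)=\langle\nabla_zf(x),z'\rangle$. Hence $\omega=\operatorname{ord}\nabla_zf(x)+\operatorname{ord}z$ is finite and $\operatorname{ord}f(x)\ge\omega$. Choose $b\ge j$ for which $\partial_bf(x)$ has the least order. For $a<j$, (3.1) shows that
$$y_a\partial_bf(x)=D(f(x))-\langle\nabla_zf(x),Dz\rangle$$
has order at least $\omega$. Therefore $\operatorname{ord}y_a\ge\operatorname{ord}z$. ∎

**Assertion 2.** Let $\gamma\in Z_j$ and $\theta=\theta(\gamma)$. Then $\operatorname{ord}\gamma=1$, $\theta\ge2$ and $\operatorname{ord}\partial_jf(\gamma)=\theta-1$. The matrix $H(\gamma)$ is invertible, and
$$\operatorname{ord}H(\gamma)^{-1}\ge2-\theta . \tag{3.2}$$

**Proof.** The first claims follow from Assertion 1 and the equality $\frac d{dt}f(\gamma)=\partial_jf(\gamma)$. Write $\gamma=(y,t,0)$. Apply $d/dt$ and $D=D_{aj}$, $a<j$, to $\nabla_yf(\gamma)=0$. With all derivatives evaluated on $\gamma$, we obtain
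$$Hy'+\nabla_y\partial_jf=0,\qquad (\partial_jf)\,e_a+y_a\nabla_y\partial_jf+H\,Dy=0 .$$
Hence $H\,(y_ay'-Dy)=(\partial_jf)\,e_a$ for every $a<j$. The vector $y_ay'-Dy$ has order at least $1$, which gives (3.2). ∎

Consider the complex points satisfying $\nabla_yf=0$, $f\ne0$. Let $\Gamma_j$ be the germ at $0$ of the closure of the set of such points in $L_j$. For $j<n$, let $P_j$ be the corresponding germ in $L_{j+1}$. Each is the union of those components of the set $\nabla_yf=0$, in the respective subspace, on which $f\not\equiv0$. Write $u=x_j$, $w=x_{j+1}$.

Assertion 1 and the curve selection lemma give $|y|\le C|u|$ on $\Gamma_j$ and $|y|\le C|(u,w)|$ on $P_j$. The projections of these germs to the $u$-line and the $(u,w)$-plane are therefore finite. There are $j-1$ equations, so $\Gamma_j$ and $P_j$, if nonempty, have pure dimensions $1$ and $2$.

A formal arc in $L_j$ or $L_{j+1}$ with $\nabla_yf=0$, $f\neq0$ annihilates the ideal of the corresponding germ, by the Nullstellensatz. In particular, $Z_j$ is the finite set of Puiseux expansions of $\Gamma_j$, and its arcs converge.

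**Lemma 1.** The projection of $P_j$ to the $(u,w)$-plane is a branched covering with exactly $m_j$ sheets. In particular, $P_j$ is empty if $m_j=0$.

**Proof.** Since $\Gamma_j\subset P_j$, we may assume that $P_j$ is nonempty. We first show that
$$P_j\cap\{f=w=0\}=\{0\}. \tag{3.3}$$
Work in $\mathbb C[[y,u,w]]$. The germ $P_j$ is defined by the ideal $\mathfrak b$ of all $h$ such that $f^kh\in(\partial_1f,\dots,\partial_{j-1}f)$ for some $k$.

By (3.1), the derivation $\tilde D=D_{j,j+1}-u\,\partial_w$ annihilates $f,\partial_1f,\dots,\partial_{j-1}f$. It therefore preserves $\mathfrak b+(f)$. In a Noetherian $\mathbb Q$-algebra, a derivation preserving an ideal preserves the minimal primes over it [19].

The set $P_j\cap\{f=0\}$ is a curve, so every nonmaximal prime containing $\mathfrak b+(f)$ is minimal over it. If such a prime contained $w$, it would contain $\tilde Dw=-u$. It would then be maximal, because the projection is finite. This proves (3.3).

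It follows that, for small $u\ne0$, the fibre of $P_j$ over $(u,0)$ consists of the $m_j$ points of $\Gamma_j$ over $u$. At these points $f\ne0$ and $\det H\neq0$. By the implicit function theorem, the covering is unramified there. ∎

For a convergent series $h$, let $S_h(u,w)$ be the sum of its values over the fibre of $P_j$, counted with multiplicities. Let $G(u,w)$ be the product of the values of $\partial_jf$ over this fibre. Both are convergent power series, and
$$\operatorname{ord}G(t,0)=\sum_{\gamma\in Z_j}\operatorname{ord}\partial_jf(\gamma)=\nu_j . \tag{3.4}$$

**Assertion 3.** For all $j$ we have $m_j\le\nu_j\le\lambda$ and $m_{j+1}\le\nu_j$. For an isolated point, $m_{j+1}=\nu_j$ for $j<n$, and $\lambda=\mu$.

**Proof.** Let $j<n$. Clearly $\Gamma_{j+1}\subset P_j\cap\{\partial_jf=0\}$. For small $w\neq0$, the function $G(\cdot,w)$ has $\nu_j$ small zeros, counted with multiplicities, by (3.4). Near each of them, $G$ is a product of holomorphic factors, one for each point of the fibre. The factor of a point of $\Gamma_{j+1}$ vanishes. Hence $m_{j+1}\le\nu_j$.

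Also $m_1=1$ and $\nu_j=m_j+\sum_{Z_j}(\theta-2)\ge m_j$. Induction gives $\nu_j\le1+\sum_{i\le j}\sum_{Z_i}(\theta-2)\le\lambda$.

Now let the point be isolated. Suppose that an arc $x$ in $L_j$ satisfies $\partial_1f(x)=\dots=\partial_jf(x)=0$. Then $f(x)=0$, and (3.1) gives $x_a\partial_bf(x)=0$ for all $a,b$. This forces $x=0$. Thus $f|_{L_j}$ has a finite Milnor number $\mu_j$. Put $\mu_0=1$.

The equations $\nabla_yf=0$ now define in $L_j$ a complete intersection curve meeting $L_{j-1}$ only at $0$. No branch lies in $f=0$, since $\partial_jf$ would vanish on it too. So this curve is $\Gamma_j$, and it is reduced by Assertion 2. Its intersection numbers with $x_j=0$ and with $\partial_jf=0$ give $m_j=\mu_{j-1}$ and $\nu_j=\mu_j$. Consequently $\lambda=\mu_n=\mu$. ∎

## 4. THE NECESSARY AND SUFFICIENT CONDITION OF LOCAL MINIMUM

In this section all points are real. Stolz's argument passes from a subspace to the next one when the minimum on the smaller subspace is strict. The following lemma removes the need for strictness.

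**Lemma 2.** Let $1\le j<n$, and write the points of $L_{j+1}$ as $(y,w)$, $y\in\mathbb R^j$. If $f\ge0$ near $0$ on $L_j$, then there is $c>0$ such that $f(y,w)\ge0$ whenever
$$|y|\le c,\qquad |w|\le c|y|. \tag{4.1}$$

**Proof.** We claim that, for small $c$,
$$c\,|y|\,|\partial_wf|\le|f| \tag{4.2}$$
at all points of (4.1) where $y\neq0$ and $\nabla_yf$ is proportional to $y$.

Suppose not. Apply the curve selection lemma with $c$ as an additional variable, and parametrize the curve by $t=|y|$. We get an arc $x=(y,w)$ on which $\nabla_yf$ is proportional to $y$ and
$$\langle y,y\rangle=t^2,\qquad \operatorname{ord}w>1,\qquad \operatorname{ord}f(x)>1+\operatorname{ord}\partial_wf(x).$$
Choose $a$ with $\operatorname{ord}y_a=1$, and let $D=D_{a,j+1}$. Then $\langle y,Dy\rangle=0$, so (3.1) becomes
$$D(f(x))=(y_a+Dw)\,\partial_wf(x).$$
The right side has order $1+\operatorname{ord}\partial_wf(x)$, and the left side has greater order. This contradiction proves (4.2).

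Decrease $c$ so that $f(y,0)\ge0$ for $|y|\le c$. Fix $0<r\le c$ and put $\varphi(w)=\min_{|y|=r}f(y,w)$ for $|w|\le cr$. This function is Lipschitz. Where it is differentiable, its derivative equals $\partial_wf$ at any minimizing point. By (4.2), $|\varphi'|\le|\varphi|/(cr)$ almost everywhere. By Gronwall's inequality, $\varphi$ vanishes either identically or nowhere. Since $\varphi(0)\ge0$, we get $\varphi\ge0$. ∎

**Proof of Theorem 1. Necessity.** A real polar arc converges and $f(\gamma)\ne0$. At a local minimum, the leading coefficient of $f(\gamma)$ must therefore be positive.

**Sufficiency.** Replacing $T$ by $-T$ amounts to considering arcs with $x_j=-t$. We show by induction that $f\ge0$ near $0$ on $L_j$. For $j=1$ this is the hypothesis on $Z_1$.

Suppose that it holds on $L_j$, but $f(y_0,w_0)<0$ at points of $L_{j+1}$ arbitrarily close to $0$. By Lemma 2, $|y_0|<|w_0|/c$, and $f(\cdot,w_0)\ge0$ on the boundary of the ball $|y|\le|w_0|/c$. The minimum over this ball is thus negative and is attained in its interior.

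Hence $0$ lies in the closure of the set $\{\nabla_yf=0,\ f<0,\ w\ne0\}\subset L_{j+1}$. Select a curve in this set and parametrize it by $t=|w|$. This gives, for $T$ or $-T$, a real polar arc with negative leading coefficient, a contradiction. ∎

We can now bound the search with undetermined coefficients in [1, Section 5].

**Corollary 1.** If $0$ is not a point of local minimum, there is a real polynomial curve $x(t)$, $x(0)=0$, of degree at most $\max_j\nu_j\le\lambda$, such that
$$p(x(t))=g_0t^\sigma+o(t^\sigma),\qquad g_0<0,\qquad \sigma\le2\lambda .$$

**Proof.** After replacing $T$ by $-T$ if necessary, take a real $\gamma\in Z_j$ with negative leading coefficient. Let $r$ be its ramification index. Its $r$ conjugates under $t^{1/r}\mapsto\zeta t^{1/r}$, $\zeta^r=1$, are distinct elements of $Z_j$ with the same $\theta$. Hence $r\le r(\theta-1)\le\nu_j$.

Put $\sigma=r\theta$, and delete from $\gamma(t^r)$ all terms of degree greater than $r(\theta-1)$. The curve has order $r$ and $\nabla f(0)=0$, so this changes $f$ only in orders greater than $\sigma$. It remains to apply $T$. ∎

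**Example 2.** Take $p=(x-y)^6-(x-y)^2x^5+x^8$ from [1, Example 6], and put $v=x-y$. The arc of level 1 has $\theta=6$. At level 2 there is one arc with $v=O(x^2)$ and $\theta=8$. There are also four arcs with $v^4\sim x^5/3$, on which $p\sim-\frac23v^2x^5$ and $\theta=15/2$. Thus $\mu=1+4+6+4\cdot\frac{11}2=33$. For $x>0$ two of the four arcs are real, so there is no minimum.

## 5. METHOD OF SUBSTITUTION OF POLYNOMIALS WITH COMPUTED COEFFICIENTS

We compute initial segments of the polar arcs level by level. For now we allow complex arithmetic, complex substitutions, and the choice of a root of a polynomial in one variable. These will be removed in Assertion 5.

Arcs of ramification index $r$ are substituted after replacing $t$ by $t^r$. First derivatives along an arc are obtained from
$$\partial_if(x)\equiv t^{-N}\big(f(x+t^Ne_i)-f(x)\big)\pmod{t^N},$$
and second derivatives by applying this formula twice.

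Fix an integer $\Lambda\ge1$ and put $K=2\Lambda+1$. The *truncation* of a series or an arc consists of its terms of order less than $K$. A truncated arc $\eta=(\bar y,t,0,\dots,0)$, where $\bar y$ has $j-1$ components, is *admissible* if $H(\eta)$ is invertible and
$$\operatorname{ord}f(\eta)\le\Lambda+1,\qquad \operatorname{ord}\nabla_yf(\eta)\ge K,\qquad \operatorname{ord}H(\eta)^{-1}\ge1-\Lambda . \tag{5.1}$$
Here $y$ and $H$ are as in Section 3. For $j=1$ only the first condition is present.

Let $r$ be the ramification index of $\eta$. The condition on $H$ holds if and only if $BH(\eta)\equiv I\pmod t$ for some matrix $B$ with exponents in $\frac1r\mathbb Z\cap[1-\Lambda,1)$. It is therefore checked, and $B$ is found, by solving a linear system.

**Lemma 3.** Let $\eta$ be admissible and $v\in\mathbb C$. (For $j=n$, take $v=0$ and omit that coordinate.) The equation
$$\nabla_yf(Y,t,vt^K,0,\dots,0)=0$$
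has exactly one solution with $\operatorname{ord}(Y-\bar y)\ge\Lambda$. The resulting arc $\eta^v=(Y,t,vt^K,0,\dots,0)$ satisfies $\eta^v\equiv\eta\pmod{t^{\Lambda+2}}$. In particular, $f(\eta^v)$ and $f(\eta)$ have the same nonzero leading term. The arc is computed modulo $t^N$ in $(n+\Lambda+r+N)^{O(1)}$ operations.

**Proof.** Put $\Psi(Y)=Y-B\,\nabla_yf(Y,t,vt^K,0,\dots,0)$. Since $B$ is invertible, the solutions are the fixed points of $\Psi$. If $Y_1,Y_2\equiv\bar y\pmod{t^\Lambda}$, then
$$\Psi(Y_1)-\Psi(Y_2)=(I-BH^*)(Y_1-Y_2)$$
for some matrix $H^*\equiv H(\eta)\pmod{t^\Lambda}$. The matrix $I-BH^*$ has order at least $1$. Moreover,
$$\operatorname{ord}(\Psi(\bar y)-\bar y)\ge K+1-\Lambda=\Lambda+2 .$$
So the fixed point is unique, and the iterates of $\bar y$ converge to it, gaining at least one unit of order at each step. ∎

Call $\eta$ *accepted* if it is admissible and is the truncation of $\eta^0$.

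**Assertion 4.** An accepted arc is the truncation of exactly one arc of $Z_j$. If $\nu_j\le\Lambda$, the truncation of every arc of $Z_j$ is accepted.

**Proof.** The first claim follows from Lemma 3. Let $\eta$ be the truncation of $\gamma\in Z_j$. We have $\theta(\gamma)\le\nu_j+1\le\Lambda+1<K$, which gives the first condition in (5.1). The second follows from $\nabla_yf(\gamma)=0$. By (3.2), $\operatorname{ord}H(\gamma)^{-1}\ge1-\Lambda$, and so $H(\gamma)^{-1}H(\eta)\equiv I\pmod t$. This gives the third. Finally, $\gamma=\eta^0$ by uniqueness. ∎

We pass to the next level. Assume that $j<n$, $Z_j\neq\varnothing$, $\nu_j\le\Lambda$, and that the list $\bar Z_j$ of truncations of all arcs of $Z_j$ is known.

By (3.4) and the Weierstrass preparation theorem, $G(u,t)=0$ has $\nu_j$ Puiseux roots $u(t)$ of positive order. Over each arc $(u(t),t)$ lie $m_j$ arcs of $P_j$. Both counts include multiplicities. Let $X$ be the resulting family of $M=m_j\nu_j\le\Lambda^2$ arcs. Since $\Gamma_{j+1}\subset P_j\cap\{\partial_jf=0\}$,
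$$Z_{j+1}\subset X. \tag{5.2}$$
The sets $Z_j$ and $X$ are closed under conjugation of the roots of $t$. Their arcs therefore have ramification indices at most $m_j$ and $M$, respectively.

For a real linear form $\ell$, put
$$R_\ell(\xi)=\prod_{x\in X}(\xi-\ell(x)).$$

**Lemma 4.** The polynomial $R_\ell$ is computed modulo $t^{MK}$ from $\bar Z_j$ in $(n+\Lambda)^{O(1)}$ operations.

**Proof.** For fixed $v$, the arcs $\eta^v$, $\eta\in\bar Z_j$, lie on $P_j$ over $(t,vt^K)$. They are distinct. Indeed, $\eta_1^v=\eta_2^v$ implies $\eta_1\equiv\eta_2\pmod{t^\Lambda}$, hence $\eta_1^0=\eta_2^0$ by uniqueness, and hence $\eta_1=\eta_2$. By Lemma 1, they are all the sheets. Thus
$$S_h(t,vt^K)=\sum_{\eta\in\bar Z_j}h(\eta^v). \tag{5.3}$$

Put $N=\nu_jMK$. Modulo $t^{KN}$, the left side is a polynomial in $v$ of degree less than $N$. Its coefficient of $t^{a+Kb}v^b$ is the coefficient of $u^aw^b$ in $S_h$. Evaluate the right side by Lemma 3 for $v=1,\dots,N$ and interpolate. This gives all terms of $S_h$ of degree less than $N$.

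Do this for $h=(\partial_jf)^k$, $k\le m_j$, and for $h=\ell^k$, $k\le M$. From the first group, Newton's identities give $G$ to the same precision.

The ring $\mathbb C[[u,t]]/(G)$ is free over $\mathbb C[[t]]$ with basis $1,u,\dots,u^{\nu_j-1}$. The trace of multiplication by $S_{\ell^k}(u,t)$ in it equals $\sum_{x\in X}\ell(x)^k$. In this ring $u^{\nu_j}$ is divisible by $t$, so every monomial of degree $N$ is divisible by $t^{MK}$. The terms already found thus determine these traces modulo $t^{MK}$, by linear algebra on polynomials of degree less than $N$. Newton's identities then give $R_\ell$. ∎

**Lemma 5.** The truncations of all arcs of $X$ are computed in $(n+\Lambda)^{O(1)}$ operations.

**Proof.** Two monic polynomials of degree $M$ over $\mathbb C[[t]]$ that agree modulo $t^{MK}$ have the same set of truncated roots. Indeed, if $\xi$ is a root of one and $\xi_1,\dots,\xi_M$ are the roots of the other, then $\operatorname{ord}\prod(\xi-\xi_i)\ge MK$, and some factor has order at least $K$.

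So the Newton polygon method, applied to the output of Lemma 4, finds the truncated roots of $R_\ell$. Each has at most $MK$ terms, and each coefficient is a root of the polynomial of an edge. Whether a given truncated series $\xi_0$ is one of them can be read from the Newton polygon after the shift $\xi\mapsto\xi+\xi_0$. This needs only tests for zero.

It remains to match the coordinates. For $i\le j$, let $\bar X_i$ be the set of truncations of the vectors $(x_1,\dots,x_i)$, $x\in X$. It has at most $M$ elements. Put
$$\ell_{i,c}=x_1+cx_2+\dots+c^{i-1}x_i .$$
A truncated vector $\eta$ belongs to $\bar X_i$ if and only if $\ell_{i,c}(\eta)$ is a truncated root of $R_{\ell_{i,c}}$ for every $c=1,\dots,iM$.

Necessity is clear. For sufficiency, the pigeonhole principle gives one arc of $X$ that serves for $i$ different values of $c$. The Vandermonde matrix is invertible, so the first $i$ truncated coordinates of this arc equal $\eta$.

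To get $\bar X_i$ from $\bar X_{i-1}$, append each truncated root of $R_{x_i}$ to each element and apply this test. There are at most $M^2$ candidates, each of ramification index at most $M^2$. ∎

**Algorithm 1** (performed for $T$ and for $-T$)

**Step 1.** Put $j=1$ and $\bar Z_1=\{(t,0,\dots,0)\}$.

**Step 2.** If $f(\eta)$ has a negative leading coefficient for some real $\eta\in\bar Z_j$, answer that there is no minimum and stop. If $j=n$ or $\bar Z_j=\varnothing$, finish with this matrix.

**Step 3.** Read $m_j$ and $\nu_j$ from the list. Find the truncations of the arcs of $X$ by Lemmas 4 and 5.

**Step 4.** Let $\bar Z_{j+1}$ consist of those that are accepted at level $j+1$. Increase $j$ by one and return to Step 2.

If both matrices are finished without a negative answer, answer that $0$ is a point of local minimum.

We now remove the additional operations by the method of dynamic evaluation [20].

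**Assertion 5.** If $\Lambda\ge\max_j\nu_j$, Algorithm 1 is correct and can be performed in $(n+\Lambda)^{O(1)}$ operations in the sense of Section 2.

**Proof.** By Assertion 4 and (5.2), each list consists exactly of the truncations of the polar arcs of its level. If a list is empty, so are all later ones, by Assertion 3. A real polar arc has a real truncation with the same leading term of $f$. Conversely, any real truncated arc with negative leading coefficient excludes a minimum. Correctness follows from Theorem 1.

At each level, the computation in Lemma 5 and Step 4 is a tree starting from real data. It branches when an edge of a Newton polygon, or one of the distinct roots of its polynomial, is chosen. There are at most $nM^2$ paths, each of polynomial length. The accepted paths correspond bijectively to the arcs of the new list, and their chosen roots are the coefficients of these arcs. Apart from discrete data, we need from these paths only the sums (5.3) and the answer to the question in Step 2.

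Treat together all paths with the same discrete choices and the same outcomes of zero tests. Represent them by the roots $\alpha$ of a squarefree real polynomial $q$. Represent the numbers computed along them by real polynomials in $\alpha$ modulo $q$. The degree of $q$ is at most the number of paths. The required operations are performed as follows.

(a) A zero test splits $q$ by means of a greatest common divisor. Nonzero quantities are inverted by Euclid's algorithm.

(b) To choose a root $\beta$ of a polynomial $q_1(\alpha,\beta)$, first make it monic and squarefree in $\beta$. The algebra $\mathbb R[\alpha,\beta]/(q,q_1)$ is reduced, and its dimension $e$ is the number of resulting paths. One of the elements $\alpha+c\beta$, $c=0,\dots,e^2$, generates it. Linear algebra finds such a generator and its minimal polynomial, which replace $\alpha$ and $q$.

(c) For a polynomial curve $x(t,\alpha)$, the expression $f(x(t,\alpha))$ modulo $t^N$ is a polynomial in $\alpha$ of degree less than $N\deg q$. It is found by interpolation from real substitutions.

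(d) A sum over the paths is a trace in $\mathbb R[\alpha]/(q)$.

(e) By the construction in (b), $\alpha$ is real exactly when all the chosen roots are real. Step 2 thus asks whether a given polynomial is negative at some real root of $q$. Sturm sequences decide this [8].

Each of these procedures takes polynomially many real operations. ∎

**Proof of Theorem 2.** Part 1) follows from Assertions 3 and 5.

For part 2), run Algorithm 1 with $\Lambda=1,2,4,\dots$. Abandon a run if it exceeds the operation bound of Assertion 5 or meets an undefined operation. A negative answer is always correct, because it comes with a real arc on which $f<0$. If there is no minimum, such an answer is obtained at the latest when $\Lambda\ge\lambda$.

Retain a positive answer only if, for both matrices, the computed values satisfy
$$\nu_j\le\Lambda\quad(j\le n),\qquad |\bar Z_{j+1}|=\nu_j\quad(j<n). \tag{5.4}$$
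These conditions imply that all lists are complete. Indeed, the first list is complete. If the $j$th list is complete, the computed $\nu_j$ is the true one. The next list represents distinct elements of $Z_{j+1}$ by Assertion 4, and $|Z_{j+1}|\le\nu_j$. So it is complete as well. A retained positive answer is therefore correct by Theorem 1.

For an isolated point of local minimum, (5.4) holds as soon as $\Lambda\ge\mu$, by Assertion 3. In both cases, summing the costs over the values of $\Lambda$ gives the stated bounds. ∎

## 6. THE CASE WHEN $p$ IS A POLYNOMIAL

For a polynomial, a suitable bound is always available.

**Corollary 2.** Let $p$ have degree $d$. Then Algorithm 1 is correct with $\Lambda=(d-1)^n$. If $0$ is not a point of local minimum, the curve in Corollary 1 can be chosen of degree at most $(d-1)^n$.

**Proof.** By Bézout's inequality, $\Gamma_j$ is the germ of an algebraic curve of degree at most $(d-1)^{j-1}$. The number $\nu_j$ is its intersection multiplicity at $0$ with $\partial_jf=0$. Hence $\nu_j\le(d-1)^j$. Apply Assertion 5 and Corollary 1. ∎

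In particular, in the setting of [1] it is enough to try curves of degree at most $(d-1)^2$. With this choice of $\Lambda$, the algorithm also recovers the general bound $d^{O(n)}$.

For integer coefficients the generic matrix can be eliminated. A *straight-line program* computes a polynomial from $1,x_1,\dots,x_n$ by additions, subtractions and multiplications. A list of terms, even with exponents written in binary, gives such a program of polynomial length.

**Corollary 3.** Let $p$ be given by a straight-line program of length $s$. Then both parts of Theorem 2 hold for a deterministic algorithm that receives no matrix and works only with rational numbers. In the bounds, $n$ is replaced by $n+s$.

**Proof.** A substitution costs $O(sN^2)$ operations. So a run with a given $\Lambda$ can be limited to $L=(n+s+\Lambda)^{O(1)}$ operations.

We use the standard device of rapidly growing integers [21, Chapter 7]. Along any computation path, each number is a quotient of two integer polynomials in the entries $T_1,\dots,T_{n^2}$ of $T$. For a suitable power of two $\delta=2^{O(L)}$, these polynomials have degree at most $\delta$, and the sums of the absolute values of their coefficients are at most $2^\delta$.

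Put $T_i^*=2^{(2\delta)^i}$. These numbers are obtained by $O(n^2L)$ squarings. At $T^*$, the values of distinct monomials of degree at most $\delta$ differ by a factor of at least $2^{2\delta}$. Hence none of our nonzero polynomials vanishes at $T^*$.

The run at $T^*$ therefore follows the same path as the runs at all sufficiently close matrices. Some of these are generic, so its outcome is that of a run with a generic matrix. In part 2), choose $T^*$ anew for each $\Lambda$. ∎

**Remark 2.** All our bounds count arithmetic operations, and we have not tried to minimize the exponents. We do not claim a polynomial bound on the bit length of intermediate numbers. By [22, Proposition 1.1], the algorithm of Corollary 3 runs within bounds of the same form on a Turing machine with an oracle for the sign of an integer given by a straight-line program.
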